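\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{Exact Optimality of the Partition Scheme among Placement Delivery Arrays with Fixed Subpacketization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coded caching scheme with identically uncoded placement and one-shot delivery is described by a placement delivery array (PDA). For $K=(m+1)q$ users and memory ratio $1/q$, the partition PDA has load $q-1$ and subpacketization $q^m$. Cheng, Huang, Wu and Wang showed that, with the placement of this PDA held fixed, its load is optimal for $q=2$ and approximately optimal for $q>2$. We remove both the approximation and the restriction on the placement. We prove an entropy bound that relates the load and the subpacketization of every PDA, with no regularity assumption. It shows that for real $q>1$ and $K\ge 3q$, a PDA with memory ratio at most $1/q$ and load at most $q-1$ has subpacketization at least $q^{K/q-1}$. For all integers $q\ge2$ and $m\ge1$, we conclude that among all PDAs with $(m+1)q$ users and memory ratio $1/q$, the partition PDA has the least load for its subpacketization and the least subpacketization for its load. For $m\ge2$ it is the only PDA with its parameters, up to relabeling and the choice of a Latin hypercube. We also construct PDAs with load slightly below $q-1$, and answer two questions of Jin, Xiao, Li and Xiao on Ruzsa--Szemer\'edi graphs.
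\end{abstract}

\section{Introduction}

Coded caching, introduced by Maddah-Ali and Niesen (MN) \cite{MN}, uses the memories of the users to make one broadcast packet useful to many of them. The price is that every file has to be cut into many packets. This paper asks how many packets are necessary, and answers the question exactly at the operating point of the partition scheme.

\subsection{Centralized coded caching system}

In a $(K,M,N)$ system, a server holding $N\ge K$ files broadcasts to $K$ users, each of which can store $M$ files. A scheme with subpacketization $F$ works in two phases.
\begin{itemize}
\item \textbf{Placement phase:} Every file is cut into $F$ packets of equal size. Each user is assigned $Z=FM/N$ packet indices and stores the packets with these indices from all files. This is called \emph{identically uncoded} placement.
\item \textbf{Delivery phase:} Each user asks for one file, and the server broadcasts linear combinations of requested packets. The delivery is \emph{one-shot}: a user obtains each missing packet from its cache and a single broadcast.
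\end{itemize}
The load $R$ is the worst-case number of broadcasts divided by $F$. Fix $K$ and $M/N$, and let $F$ be such that $Z$ is an integer. We write $R^*(F)$ for the least load of such a scheme, where both the placement and the delivery are optimized. All our statements about caching concern this class of schemes.

\subsection{Prior Work}

The MN scheme has the least load under uncoded placement \cite{WTP,YMA}, and it uses $F=\binom{K}{KM/N}$. Yan, Cheng, Tang and Chen \cite{YCTC} introduced PDAs and constructed the partition PDA; see also \cite{TR,SZG}. For $K=(m+1)q$ and $M/N=1/q$, it serves one user fewer per broadcast than the MN scheme and needs only $F=q^m$. It is known that a PDA with exactly the MN load needs the MN subpacketization \cite{YCTC,CYTJ}. The paper \cite{CYTJ} also gives counting bounds that are tight for two families derived from the MN array.

Our starting point is the work of Cheng, Huang, Wu and Wang \cite{CHWW}. They bound the load of a given placement by ordering the users and intersecting their sets of missing packets. For the partition placement, their estimate equals $q-1$ when $q=2$, and falls short of $q-1$ by a factor of about $1-\frac12(1-1/q)^m$ when $q>2$ \cite[Theorem 2]{CHWW}. Their bound for arbitrary placements \cite[Theorem 3]{CHWW} is a minimum over all placements, which they evaluate on small examples. These results leave open whether another placement with $F\le q^m$ can do better.

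The closest results for arbitrary placements concern $q=2$ and come from the correspondence between PDAs and Ruzsa--Szemer\'edi graphs \cite{SZG,STD}. Suppose that the edges of an $n$-vertex graph are partitioned into $K$ induced matchings of size $n/4$. Fox, Huang and Sudakov \cite{FHS} proved $K\le(6+o(1))\log_2n$ in general, and $K\le2\log_2n$ for regular bipartite graphs. Recently Jin, Xiao, Li and Xiao \cite{JXLX} proved $K\le2\log_2n+2$ for all graphs by an entropy argument, and asked whether $K\le 2\log_2 n$ holds for all bipartite graphs. For PDAs with $K=2(m+1)$, $M/N=1/2$ and $R=1$, their theorem gives $F\ge2^{m-1}$, half of the partition value. We know of no earlier bound of comparable accuracy for $q\ge3$.

\subsection{Contribution and Organization}

We prove a lower bound on $R^*(F)$ that holds for all placements at once (Theorem~\ref{th-bound}). For $K=(m+1)q$ and $M/N=1/q$, with any integers $q\ge2$ and $m\ge1$, we then obtain
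\[
R^*(q^m)=q-1,\qquad R^*(F)>q-1\quad\text{for } F<q^m .
\]
For $m\ge2$ we also determine all optimal arrays and prove the corresponding optimality at memory ratio $1-1/q$ (Theorem~\ref{th-opt}). In the other direction, for $m\ge4$ the load drops below $q-1$ at some $F\le K^5q^m$ (Theorem~\ref{th-constr}). Corollary~\ref{co-RS} gives the consequences for graphs.

The proof puts the rows and the symbols of a PDA into one family of sets of users, and reveals a random member of this family one user at a time. Revealing a random set in random order is the device used by Chao and Yu \cite{CY} for Kruskal--Katona problems, and \cite{JXLX} exposes the colours in random order. The idea that each further intersection costs a factor $q$ appears in the subpacketization bounds for optimal-access storage codes \cite{TWB,BK}. The main work here is to lose nothing when the rows have different numbers of stars and the symbols occur with different frequencies.

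Section~\ref{sec-pre} collects definitions and Section~\ref{sec-main} states the results. Sections~\ref{sec-proof1} and \ref{sec-proof2} prove Theorems~\ref{th-bound} and \ref{th-opt}, and Section~\ref{sec-concl} concludes. The appendices contain an elementary inequality and the construction.

\emph{Notations:} We write $[a]=\{1,\ldots,a\}$ and $(a)_j=a(a-1)\cdots(a-j+1)$, with $(a)_0=1$. Entropies are in natural units, and $0\ln0=0$.

\section{Preliminaries}\label{sec-pre}

\subsection{Placement Delivery Array}

\begin{definition}[\cite{YCTC}]
A $(K,F,Z,S)$ PDA is an $F\times K$ array $\mathbf P=(p_{x,k})$ filled with stars $*$ and $S$ other symbols, such that:
\begin{itemize}
\item[C1.] every column contains $Z\ge0$ stars;
\item[C2.] every symbol is used;
\item[C3.] if distinct cells $(x,k)$ and $(x',k')$ hold the same symbol, then $x\ne x'$, $k\ne k'$ and $p_{x,k'}=p_{x',k}=*$.
\end{itemize}
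Its memory ratio is $Z/F$ and its load is $S/F$.
\end{definition}

\begin{lemma}[{\cite{YCTC}, \cite[Lemma 2]{CHWW}}]
A scheme with identically uncoded placement, one-shot delivery, subpacketization $F$ and $S$ broadcasts exists if and only if a $(K,F,FM/N,S)$ PDA exists.
\end{lemma}

Thus $R^*(F)$ is the least load of a PDA with parameters $K$, $F$ and $Z=FM/N$.

Join row $x$ to symbol $p_{x,k}$ by an edge of colour $k$. Condition C3 says precisely that this bipartite graph is simple and that each colour class is an induced matching. Exchanging the two sides gives the \emph{conjugate} PDA, which has parameters $(K,S,S-F+Z,F')$ with $F'\le F$; see \cite[Theorem 7]{CYTJ}. Here $F'$ counts the rows of $\mathbf P$ that contain a symbol.

A set $\mathcal F\subseteq[q]^{m+1}$ is a \emph{Latin hypercube} if any values of any $m$ coordinates extend to exactly one vector of $\mathcal F$.

\begin{construction}\label{con-part}
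Let $\mathcal F\subseteq[q]^{m+1}$ be a Latin hypercube. Index the rows by $\mathbf f\in\mathcal F$ and the columns by $(u,a)\in[m+1]\times[q]$. The entry is a star if $f_u=a$. Otherwise it is the vector obtained from $\mathbf f$ by changing coordinate $u$ to $a$.
\end{construction}

A vector $\mathbf e\notin\mathcal F$ occurs once in each column $(u,e_u)$, in a row that agrees with $\mathbf e$ outside coordinate $u$. So this is a $((m+1)q,q^m,q^{m-1},(q-1)q^m)$ PDA. The partition PDA of \cite{YCTC} is the case $f_{m+1}\equiv f_1+\cdots+f_m\pmod q$.

\subsection{Labels of Rows and Symbols}

We attach a \emph{label} $\C_v\subseteq[K]$ to every row and every symbol $v$. The label of a row is the set of columns where it has a star. The label of a symbol is the set of columns where it occurs. The \emph{owner} $v(x,k)$ of a cell is the row $x$ if $p_{x,k}=*$, and the symbol $p_{x,k}$ otherwise.

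For each $k\in\C_v$, the element $v$ owns exactly one cell of column $k$, and it owns no other cells. We denote the row of this cell by $\pi(v,k)$. Condition C3 gives
\begin{equation}\label{eq-contain}
\C_v\setminus\{k\}\subseteq\C_{\pi(v,k)}\qquad(k\in\C_v).
\end{equation}
Put $t_x=|\C_x|$ and $g_{x,k}=|\C_{v(x,k)}|$, so that $1\le g_{x,k}\le t_x+1$. Let $\mathcal V$ be the set of rows and symbols with nonempty label, and let $n_0=|\mathcal V|$. Then
\begin{equation}\label{eq-count}
\sum_xt_x=KZ,\qquad \sum_{x,k}\frac1{g_{x,k}}=n_0\le F+S .
\end{equation}

\section{A Lower Bound on $R^*(F)$ for All Placements}\label{sec-main}

For a positive integer $h$ let
\[
\lambda_h=\frac1h\ln\frac{h^h}{h!}.
\]
This sequence increases to $1$, and $\lambda_3=0.50135\ldots>1/2$.

\begin{theorem}\label{th-bound}
Suppose that a $(K,F,Z,S)$ PDA exists, and let $R\ge S/F$. For every real $q$ with $0<q\le K/3$, and $\lambda=\lambda_{\lfloor K/q\rfloor}$,
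\begin{equation}\label{eq-main}
\frac{1+R}{K}\ln\big((1+R)F\big)\ \ge\ \ln q+\lambda K\Big(\frac1q-\frac ZF\Big)+\Big(\frac{\lambda K}{q}-1\Big)\Big(1-\frac{1+R}{q}\Big).
\end{equation}
\end{theorem}

Since $\lambda K/q>1$, the right side decreases with $R$, while the left side increases. So every choice of $q$ gives a lower bound on $R^*(F)$. Using $1+R\le q$ on the left side gives the following statement.

\begin{corollary}\label{co-F}
Let $q>1$ be real, $K\ge3q$ and $\lambda=\lambda_{\lfloor K/q\rfloor}$. Every PDA with $K$ columns, memory ratio at most $1/q$ and load $q-1-\Delta$, where $\Delta\ge0$, satisfies
\[
F\ \ge\ q^{K/q-1}\exp\Big(\frac{K}{q^2}\Big(\frac{\lambda K}q-1\Big)\Delta\Big)\ \ge\ q^{K/q-1}.
\]
\end{corollary}

Our main result strengthens \cite[Theorem 2]{CHWW}.

\begin{theorem}\label{th-opt}
Let $q\ge2$ and $m\ge1$ be integers, and let $K=(m+1)q$.
\begin{enumerate}
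\item If $M/N=1/q$, then $R^*(q^m)=q-1$, and $R^*(F)>q-1$ for all $F<q^m$.
\item If $m\ge2$, every $(K,q^m,q^{m-1},(q-1)q^m)$ PDA is given by Construction~\ref{con-part}, up to renaming rows, columns and symbols.
\item If $m\ge2$ and $M/N=1-1/q$, then $R^*((q-1)q^m)=1/(q-1)$, and $R^*(F)>1/(q-1)$ for all $F<(q-1)q^m$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $K=F=9$ and $Z=3$. The computation in \cite[Section IV]{CHWW} gives $S\ge15$ for the partition placement. Theorem~\ref{th-opt} gives $S\ge18$ for every placement, and the arrays with $S=18$ all come from Latin squares of order $3$.
\end{example}

The next result, proved in Appendix~\ref{app-constr}, shows how soon the load $q-1$ ceases to be optimal as $F$ grows.

\begin{theorem}\label{th-constr}
For integers $q\ge2$, $d\ge1$ and $h>4d$, there is a PDA with $K=qh$, memory ratio $1/q$, and
\[
R=q-1-\frac{d(h-4d)}{2h^3},\qquad
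F=2h^3d^2q^{h+2}\binom h{2d}\binom{2d}d\Big(\frac{q-1}{2q}\Big)^d .
\]
\end{theorem}

\begin{remark}
Let $h=m+1\ge5$. With $d=1$ we get $R<q-1$ and $F\le K^5q^m$. Next fix $q$ and $0<\alpha\le1/8$, take $d=\lfloor\alpha h\rfloor$, and let $h\to\infty$. The load is then $q-1-\Theta(\alpha/h)$, and $\ln(F/q^m)=O(h\alpha\ln(1/\alpha))$. By Corollary~\ref{co-F}, such a load forces $\ln(F/q^m)=\Omega(h\alpha)$. So in this range the extra exponent in Corollary~\ref{co-F} is correct up to a factor $O(\ln(1/\alpha))$, with constants depending on $q$.
\end{remark}

The two parts of the following corollary answer two questions posed at the end of \cite{JXLX}. The second goes back to the concluding remarks of \cite{FHS}.

\begin{corollary}\label{co-RS}
Consider $n$-vertex graphs whose edges are partitioned into $K$ induced matchings of size $r$.
\begin{enumerate}
\item If the graph is bipartite and $r=n/4$, then $K\le2\log_2n$.
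\item Let $c\in(1,2]$. There is a family of such graphs with $n\to\infty$, $K\sim c\log_2n$ and $r-n/4=\Omega(n/\log n)$ if and only if $c<2$.
\end{enumerate}
\end{corollary}

\begin{proof}
1) If $n=4$, the graph has at most four edges. If $n\ge8$, we may assume $K\ge6$. Take the smaller side as the set of rows, and put $w=n/F\ge2$. We get a PDA with $Z/F=1-w/4$ and load at most $w-1$. Then \eqref{eq-main} with $q=2$ gives
\[
\frac wK\ln n\ge\ln2+\frac w2-1\ge\frac w2\ln2 .
\]

2) The bipartite double cover has two sides of size $n$ and $K$ induced matchings of size $2r$ \cite[Lemma 3.3]{FHS}. With $q=2$ and $R=1$, \eqref{eq-main} gives $\frac2K\ln(2n)\ge\ln2+\lambda K(2r/n-1/2)$. In a family as described, the last term is bounded away from zero, so $c<2$.

Conversely, apply Theorem~\ref{th-constr} with $q=2$ and $d=\lfloor\alpha h\rfloor$, where $0<\alpha<1/4$. The associated graph has $n=(1+R)F$ and $r=F/2$, so $r-n/4=\Theta(n/h)$. Also $\log_2n\sim h(1+H_2(2\alpha))$, where $H_2$ is the binary entropy in bits. Hence $c=2/(1+H_2(2\alpha))$, which takes every value in $(1,2)$.
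\end{proof}

\section{The Proof of Theorem \ref{th-bound}}\label{sec-proof1}

We first bound $n_0\ln n_0$ from below by a sum of terms, one for each row. We then bound each term by a linear function of the two quantities in \eqref{eq-count}.

\subsection{An Entropy Inequality}

For $1\le g\le t+1$, and for a row $x$ and $j\ge0$, define
\[
\Gamma(g,t)=\sum_{j=0}^{g-1}\ln\frac{(g)_j}{(t)_j},\qquad
\omega_j(x)=\sum_{k:\ g_{x,k}>j}\frac1{g_{x,k}} .
\]

\begin{lemma}\label{le-entropy}
Every PDA satisfies
\[
n_0\ln n_0\ge\sum_x\Bigg[\sum_{j=0}^{t_x-1}\omega_j(x)\ln\omega_j(x)+\omega_{t_x}(x)\ln\omega_0(x)+\sum_{k=1}^K\frac{\Gamma(g_{x,k},t_x)}{g_{x,k}}\Bigg].
\]
\end{lemma}

It matters that the middle term contains $\ln\omega_0$ and not $\ln\omega_{t_x}$. With the latter, a small fraction $\eta$ of cells with $g_{x,k}=t_x+1$ would cost order $\eta\ln(1/\eta)$, which no linear term can absorb.

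\begin{proof}
Choose $v\in\mathcal V$ uniformly. Put $g=|\C_v|$, choose a uniformly random ordering $(k_1,\ldots,k_g)$ of $\C_v$, and let $X=\pi(v,k_g)$. By \eqref{eq-contain}, the columns $k_1,\ldots,k_{g-1}$ lie in $\C_X$. Let $\mathbf a=(a_1,a_2,\ldots)$ list these columns first, and then the rest of $\C_X$ in uniformly random order. We pad $\mathbf a$ with blanks to length $K$ and write $\mathbf a_j=(a_1,\ldots,a_j)$. The \emph{weight} of an event is $n_0$ times its probability. For example, $\{X=x\}$ has weight $\omega_0(x)$. We estimate $H(\mathbf a)$ in two ways.

\emph{Upper bound.} Let $y_x$ be the density of $\mathbf a$ given $X=x$, relative to the uniform distribution on the orderings of $\C_x$. Write $\langle\cdot\rangle$ for the uniform average over these orderings, so that $\langle y_x\rangle=1$. Then
\begin{equation}\label{eq-upper}
n_0H(\mathbf a)\le n_0H(X,\mathbf a)=n_0\ln n_0+\sum_x\omega_0(x)\big[\ln t_x!-\ln\omega_0(x)-\langle y_x\ln y_x\rangle\big].
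\end{equation}

\emph{Lower bound.} Call step $j\ge0$ \emph{early} if $j+1<g$, and \emph{late} otherwise. Put $X_j=\pi(v,k_{j+1})$ at an early step and $X_j=X$ at a late step. When step $j$ is early, exchanging $k_{j+1}$ and $k_g$ preserves the distribution of the ordering and fixes $\mathbf a_j$. Hence
\begin{equation}\label{eq-swap}
(X_j,\mathbf a_j)\ \text{has the same distribution as}\ (X,\mathbf a_j).
\end{equation}
Let $I_j$ be the indicator that step $j$ is early and $t_{X_j}\ge j+2$. Conditioning does not increase entropy, so
\begin{equation}\label{eq-chain}
n_0H(\mathbf a)\ge\sum_{j=0}^{K-1}n_0H(a_{j+1}\mid\mathbf a_j,X_j,I_j).
\end{equation}
Fix a row $x$ with $t=t_x\ge1$, and abbreviate $\omega_j=\omega_j(x)$, $g_k=g_{x,k}$ and $y=y_x$. We bound the contribution of $\{X_j=x\}$ to the $j$th term for $j<t$. All other contributions are nonnegative and are discarded.

Consider the event that step $j$ is early, $X_j=x$, $a_{j+1}=k$ and $\mathbf a_j=\sigma$. It forces $v=v(x,k)$. It is possible exactly when $g_k\ge j+2$ and $\sigma$ is a sequence of $j$ distinct elements of $\C_v\setminus\{k\}$, and then it has weight $1/(g_k)_{j+1}$. For a fixed such $k$ these weights sum to $1/g_k$, so their total is $\omega_{j+1}$.

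Suppose that $j\le t-2$, and let $\beta(\sigma)$ be the sum of these weights over $k$. By \eqref{eq-contain}, $\beta$ is supported on at most $(t)_j$ sequences. By convexity, $\sum_\sigma\beta(\sigma)\ln\beta(\sigma)\ge\omega_{j+1}\ln(\omega_{j+1}/(t)_j)$. At a late step, $a_{j+1}$ is uniform on the $t-j$ unused elements of $\C_x$. So the contribution is at least
\begin{equation}\label{eq-step}
\omega_{j+1}\ln\omega_{j+1}+\sum_{k:\ g_k\ge j+2}\frac1{g_k}\ln\frac{(g_k)_{j+1}}{(t)_j}+\sum_{k:\ g_k\le j+1}\frac{\ln(t-j)}{g_k}.
\end{equation}

Now let $j=t-1$, so that $I_j=0$. We identify $\sigma$ with the ordering of $\C_x$ that it determines. By \eqref{eq-swap}, the event $\{X_j=x,\mathbf a_j=\sigma\}$ has weight $\omega_0y(\sigma)/t!$. An early step requires $g_k=t+1$, hence $k\notin\C_x$, whereas a late step gives $a_{j+1}\in\C_x$. So early and late steps produce different values of $a_{j+1}$. For every $\sigma$ there are $(t+1)\omega_t$ early values, each of weight $1/(t+1)!$. In particular,
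\[
y(\sigma)\ge\eta:=\omega_t/\omega_0 .
\]
The early values alone contribute $\omega_t\langle\ln((t+1)\omega_0y)\rangle$, which is read as $0$ if $\omega_t=0$. This equals \eqref{eq-step} for $j=t-1$, with its first term replaced by $\omega_t\ln\omega_0+\omega_t\langle\ln y\rangle$.

When we sum over $0\le j<t$, a cell with $g_k=g$ receives $1/g$ times
\[
\sum_{j=0}^{g-2}\ln\frac{(g)_{j+1}}{(t)_j}+\sum_{j=g-1}^{t-1}\ln(t-j)=\Gamma(g,t)+\ln t! .
\]
Compare \eqref{eq-chain} with \eqref{eq-upper}. The terms $\omega_0\ln t!$ cancel, and row $x$ contributes the bracket in the lemma plus $\omega_0\langle(y+\eta)\ln y\rangle$. The function $(y+\eta)\ln y$ has second derivative $(y-\eta)/y^2$, so it is convex for $y\ge\eta$. Since $\langle y\rangle=1$, Jensen's inequality shows that the extra term is nonnegative. Finally, a row with $t_x=0$ contributes $\omega_0\ln\omega_0$ through \eqref{eq-upper}, and this is its bracket.
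\end{proof}

\subsection{Summing over the Rows}

The following inequality is proved in Appendix~\ref{app-row}.

\begin{proposition}\label{pro-row}
Let $\gamma\ge3$ be real, $h=\lfloor\gamma\rfloor$ and $\lambda=\lambda_h$. Let $t\ge0$ be an integer, let $g$ be a random variable with values in $[t+1]$, and put $\nu_j=\E[\mathbf 1_{g>j}/g]$. Then
\[
J:=\sum_{j=0}^{t-1}\nu_j\ln\nu_j+\nu_t\ln\nu_0+\E\frac{\Gamma(g,t)}g+\ln\gamma+\lambda(t-\gamma)+(\lambda\gamma-1)(\gamma\nu_0-1)\ \ge\ 0 .
\]
Moreover, $J>0$ if $t>h$, or if $t=h$ and $\Pr(g=h+1)>0$.
\end{proposition}

Take $\gamma=K/q$. For each row $x$, apply the proposition with $t=t_x$ and $g=g_{x,k}$, where $k\in[K]$ is uniform, and call the resulting value $J_x$. Here $\nu_j=\omega_j(x)/K$ and $\nu_0+\cdots+\nu_t=1$. Dividing Lemma~\ref{le-entropy} by $KF$ and using \eqref{eq-count}, we obtain
\begin{equation}\label{eq-sum}
\frac{n_0\ln n_0}{KF}\ge\ln\frac K\gamma+\lambda\Big(\gamma-\frac{KZ}F\Big)+(\lambda\gamma-1)\Big(1-\frac{\gamma n_0}{KF}\Big)+\frac1F\sum_xJ_x .
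\end{equation}
Since $J_x\ge0$, $\lambda\gamma>1$ and $1\le n_0\le(1+R)F$, this implies \eqref{eq-main}. \hfill$\square$

\section{The Proof of Theorem \ref{th-opt}}\label{sec-proof2}

Throughout this section $h=m+1$, so that $K=qh$.

\subsection{The Optimal Load}

Let $M/N=1/q$. Construction~\ref{con-part} gives $R^*(q^m)\le q-1$. If $m\ge2$, Corollary~\ref{co-F} shows that $R\le q-1$ forces $F\ge q^m$, and that $R<q-1$ forces $F>q^m$.

If $m=1$, there is no admissible $F<q$, because $F=qZ$. For $F=q$ we have $Z=1$, so by C3 each symbol occurs at most twice. Hence $S\ge K(F-1)/2=(q-1)q$. This proves part 1).

For part 3), the conjugate of the partition PDA attains the stated parameters. Consider any PDA with $Z/F=1-1/q$ and $\rho:=F/S\ge q-1$, and put $\xi=(1+\rho)/q-1\ge0$. Its conjugate has $S$ rows, load at most $\rho$, and memory ratio $1-\rho/q=1/q-\xi$. By \eqref{eq-main},
\[
\frac{1+\xi}h\ln(F+S)\ge\ln q+\big(\lambda h(q-1)+1\big)\xi\ge(1+\xi)\ln q .
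\]
Thus $F+S\ge q^h$, and $F\ge\frac{\rho}{1+\rho}q^h\ge(q-1)q^m$. The last inequality is strict if $\rho>q-1$. This proves part 3).

\subsection{The Optimal Arrays}

Let $h\ge3$ and consider a PDA as in part 2). Equality holds in \eqref{eq-main} with $R=q-1$. By \eqref{eq-sum}, $n_0=F+S=q^h$ and $J_x=0$ for every row. Proposition~\ref{pro-row} gives $t_x\le h$, and since the average of $t_x$ is $h$, we have $t_x=h$ for all $x$. The proposition now gives $g_{x,k}\le h$. Since $\sum_{x,k}1/g_{x,k}=KF/h$, every label has size $h$.

For $\mathcal A\subseteq[K]$, let $n(\mathcal A)$ count the elements of $\mathcal V$ whose label contains $\mathcal A$, and let $r(\mathcal A)$ count the rows among them. The map $v\mapsto\pi(v,k)$ is injective, so \eqref{eq-contain} gives $n(\mathcal A\cup\{k\})\le r(\mathcal A)$ for $k\notin\mathcal A$.

Let $\mathcal A_j=\{k_1,\ldots,k_j\}$ in the random experiment of Lemma~\ref{le-entropy}. Its distribution is $n(\mathcal A)/(q^h\binom hj)$, and $r(\mathcal A)/(q^{h-1}\binom hj)$ is another probability distribution on $j$-sets. Relative entropy is nonnegative, so $\E\ln(n(\mathcal A_j)/r(\mathcal A_j))\ge\ln q$. Equality holds only if $n(\mathcal A)=q\,r(\mathcal A)$ for all $j$-sets. Therefore
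\[
h\ln q\ge\E\ln\frac{n(\mathcal A_0)}{n(\mathcal A_h)}
=\sum_{j=0}^{h-1}\E\ln\frac{n(\mathcal A_j)}{n(\mathcal A_{j+1})}
\ge\sum_{j=0}^{h-1}\E\ln\frac{n(\mathcal A_j)}{r(\mathcal A_j)}\ge h\ln q .
\]
Equality holds throughout. So every set $\mathcal A$ contained in some label satisfies
\begin{equation}\label{eq-rigid}
n(\mathcal A)=q^{h-|\mathcal A|},\qquad\text{and}\qquad r(\mathcal A)=q^{h-1-|\mathcal A|}\ \text{ if }|\mathcal A|<h .
\end{equation}

Write $a\sim k$ if $a=k$ or if no label contains both $a$ and $k$. For any cell $(x,k)$, the label of its owner consists of $k$ and $h-1$ other columns, all in $\C_x$. So $k$ is related to at most one element of $\C_x$. Suppose that $a\sim k\sim a'$ and $a\ne a'$. Then $r(\{a,a'\})=0$. Since $h>2$, \eqref{eq-rigid} shows that no label contains $\{a,a'\}$. Thus $\sim$ is an equivalence relation.

For every column $a$ we have $\sum_{k\ne a}n(\{a,k\})=(h-1)q^{h-1}$, and each nonzero term equals $q^{h-2}$. So exactly $(h-1)q$ columns are unrelated to $a$, and there are $h$ classes of size $q$. Each label meets each class once, and can be viewed as a vector in $[q]^h$. By \eqref{eq-rigid}, the $q^h$ labels are distinct, so all vectors occur, and the row labels form a Latin hypercube. Finally, \eqref{eq-contain} forces the symbol in row $\mathbf f$ and column $(u,a)$, where $a\neq f_u$, to be $\mathbf f$ with coordinate $u$ changed to $a$. This is Construction~\ref{con-part}. \hfill$\square$

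\section{Conclusion}\label{sec-concl}

We proved that the partition scheme lies exactly on the optimal trade-off between load and subpacketization, among all schemes with identically uncoded placement and one-shot delivery. For $m\ge2$ we also described all optimal arrays. Corollary~\ref{co-F} does not require $q$ or $K/q$ to be an integer, but we do not determine the least subpacketization in those cases. Theorem~\ref{th-bound} is designed for loads near $N/M-1$ and is weak for much larger loads. We do not address coded placement or delivery that is not one-shot.

\appendices

\section{Proof of Proposition \ref{pro-row}}\label{app-row}

For $u\ge2$ put $c_u=(u-1)\ln\frac u{u-1}$ and $\psi_u(s)=(u-1)\ln(1+s/u)$. Expanding the falling factorials gives
\[
\Gamma(g,g+s)=-\sum_{u=2}^g\psi_u(s),\qquad \Gamma(g,g-1)=\sum_{u=2}^gc_u=\lambda_g\,g .
\]
The numbers $c_u$ increase and are less than $1$. Hence $\lambda_g$ increases with $g$, and $1/2<\lambda\le1-1/h$. We also use $\lambda_4=0.59178\ldots$.

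Choose any positive numbers $w_0,\ldots,w_{t-1}$. From $\nu_j\ln\nu_j\ge\nu_j\ln w_j+\nu_j-w_j$ and $\nu_0\ge1/(t+1)$ we get $J\ge\E[\Phi(g)/g]$. Here, with $s=t-g\ge-1$,
\begin{align*}
\Phi(g)&=G(g,s)-\ell(g),\\
G(g,s)&=\Gamma(g,g+s)+\lambda gs+U(g),\\
U(g)&=\lambda(g-\gamma)^2+g-\gamma-g\ln(g/\gamma),\\
\ell(g)&=g\sum_{j<t}w_j-\sum_{j<\min\{g,t\}}\big(1+\ln(gw_j)\big).
\end{align*}
For each $t$ we choose the $w_j$ so that $\Phi(g)\ge0$ for all $g\in[t+1]$. The inequality will be strict when $t>h$, and when $t=h$ and $g=h+1$. We need four observations.

\emph{(a) Bounds on $U$.} For fixed $\lambda$ we have $\partial U(g)/\partial\gamma=(\gamma-g)(2\lambda-1/\gamma)$. So $U(g)$ does not increase if we replace $\gamma$ by $h$ when $g\le h$, or by $h+1$ when $g\ge h+1$. In particular $U(h)\ge0$. Since $g\ln(g/a)-g+a\le(g-a)^2/(2a)$ for $g\ge a$,
\[
U(g)\ge\kappa(g-h-1)^2\quad(g\ge h+1),\qquad\kappa:=\lambda-\frac1{2(h+1)}.
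\]
We have $\kappa>0.376$, and $\kappa>0.49$ if $h\ge4$. Also $G(g,-1)=(\lambda_g-\lambda)g+U(g)\ge U(g)$ for $g\ge h$.

\emph{(b) A bound on $\Gamma$.} For integers $s\ge0$ we have $\psi_u(s)\le s\psi_u(1)$. Moreover $\sum_{u=2}^{h-1}\psi_u(1)=\lambda h-\ln h$. Hence
\[
\Gamma(g,g+s)\ge-(\lambda h-1)s\qquad(g<h,\ s\ge0).
\]

\emph{(c) Reduction of $g<h$ to $g=h$.} Suppose that $t\ge h$, $\sum_jw_j=1$ and $w_0=\cdots=w_{h-1}$. For $g\le h$, the quotient $\Phi(g)/g$ is then $[\Gamma(g,t)+\gamma(\lambda\gamma-1)]/g$ plus a quantity independent of $g$. Since $\ln((t)_j/(h)_j)$ is nondecreasing in $j$,
\[
\Gamma(g,t)=\Gamma(g,h)-\sum_{j<g}\ln\frac{(t)_j}{(h)_j}\ge\Gamma(g,h)+\frac gh\Gamma(h,t).
\]
Together with (b), this gives for $g<h$
\[
\frac{\Phi(g)}g-\frac{\Phi(h)}h\ge\frac{h-g}g\Big[\frac\gamma h(\lambda\gamma-1)-(\lambda h-1)\Big]\ge0 .
\]

\emph{(d) The surplus at $g=h$.} For integers $s\ge1$ put
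\[
B_h(s)=\Gamma(h,h+s)+\lambda_h hs=\sum_{u=2}^h\big(c_us-\psi_u(s)\big).
\]
Each summand is nonnegative and convex in $s$. So $B_h(s)$ is nondecreasing in $h$ and convex in $s$. Truncated to three decimals, $B_3(1),\ldots,B_3(4)$ are $0.523$, $1.293$, $2.209$, $3.223$, and $B_4(1),B_4(2)$ are $0.716$, $1.803$. By convexity,
\[
B_h(1)>0.52,\qquad B_h(s)>s-0.8,\qquad\text{and}\qquad B_h(s)>s-0.284\ \text{ if }h\ge4 .
\]

\subsection*{Case 1: $t<h$}

Take $w_j=1/(t+1)$. All values of $g$ are at most $h$, so by (a) we may assume $\gamma=h$.

If $g=t+1$, then $\ell(g)=0$ and
\[
\Phi(g)=\ln\frac{h^g}{g!}-\lambda g+\lambda(g-h)^2+g-h .
\]
This expression has second difference $2\lambda-\ln(1+1/g)>0$. It equals $0$ at $g=h$ and $2\lambda-1>0$ at $g=h-1$. So it is nonnegative for all $g\le h$.

If $g\le t$, put $d=h-t\ge1$, so that $h-g=s+d$. Then
\[
\Phi(g)=\big[\Gamma(g,t)+(\lambda h-1)s\big]+\lambda d(s+d)-d+g\Big(\ln\frac h{t+1}+\frac1{t+1}\Big).
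\]
The bracket is nonnegative by (b), and the last parenthesis is at least $d/h$. Thus $\Phi(g)\ge d(s+d)(\lambda-1/h)>0$.

\subsection*{Case 2: $t=h$}

Take $w_j=1/h$. Then $\Phi(h)=U(h)\ge0$, and (c) covers $g<h$. Next, $\ell(h+1)=1-c_{h+1}$ and $G(h+1,-1)\ge c_{h+1}-\lambda$. Since $c_{h+1}>1-1/(2h)$, we get $\Phi(h+1)>1-1/h-\lambda\ge0$.

\subsection*{Case 3: $t=h+1$}

Put $\varepsilon=h+1-\gamma\in(0,1]$, $\theta=1-\varepsilon+\varepsilon^2/2\in[1/2,1)$ and $T=h+\theta=\gamma+\varepsilon^2/2$. Take $(w_0,\ldots,w_h)=(1,\ldots,1,\theta)/T$. Then
\[
\Phi(h)=B_h(1)+\lambda(1-\varepsilon)^2-(1-\varepsilon)-h\ln\frac T\gamma\ge B_h(1)-\frac12>0,
\]
because $\lambda>1/2$ and $h\ln(T/\gamma)\le\varepsilon^2/2$. Again (c) covers $g<h$. Next,
\[
\Phi(h+1)=\lambda\varepsilon^2+\varepsilon+\ln\theta-(\gamma+\varepsilon)\ln\frac T\gamma .
\]
The function $\varepsilon+\ln\theta$ vanishes at $\varepsilon=0$ and has derivative $\varepsilon^2/(2\theta)$, so it is at least $\varepsilon^3/6$. Since $\gamma\ge3$, the subtracted term is at most $\varepsilon^2/2+\varepsilon^3/6$. Hence $\Phi(h+1)\ge(\lambda-1/2)\varepsilon^2>0$.

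Finally, using $\ln(a/b)\ge2(a-b)/(a+b)$ for $a\ge b$, and $t\ge4$,
\[
\ell(h+2)=1-\ln\theta-t\ln\frac{t+1}T\le1-\ln\theta-\frac89(2-\theta)<0.36 .
\]
The last bound follows by convexity from the values at $\theta=1/2$ and $\theta=1$. By (a), $G(h+2,-1)\ge\kappa>0.376$.

\subsection*{Case 4: $t\ge h+2$}

Put $T=t-5/6$ and take $(w_0,\ldots,w_{t-1})=(1,\ldots,1,\frac56,\frac13)/T$. As $t\ge5$,
\[
\ell(g)=\begin{cases}
1+\ln\frac{18}5-t\ln\frac{t+1}T<1,& s=-1,\\[2pt]
\ln\frac{18}5+t\ln\big(1-\frac5{6t}\big)<0.45,& s=0,\\[2pt]
\ln\frac65+g\ln\big(1+\frac1{6g}\big)<0.35,& s=1,\\[2pt]
g\ln\big(1+\frac{s-5/6}g\big)\le s-\frac56,& s\ge2 .
\end{cases}
\]
If $s=-1$, then $g\ge h+3$ and $G\ge4\kappa>1$. If $s=0$, then $G=U(t)>0.49$ unless $h=3$ and $t=5$. In that case $\ell(5)<0.37<\kappa\le G$.

Let $s\ge1$. By (c) we may assume $g\ge h$. For $g=h$ we have $G\ge B_h(s)>\ell(h)$ by (d). For $g=h+i$ with $i\ge1$,
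\begin{equation}\label{eq-G}
G(g,s)\ge B_h(s)+\kappa(i-1)^2-\sum_{u=h+1}^{h+i}\big(\psi_u(s)-\lambda s\big).
\end{equation}
With $z=\ln(1+s/u)$ we have $s\ge u(z+z^2/2)$. Maximizing a quadratic in $z$ gives
\begin{equation}\label{eq-psi}
\psi_u(s)-\lambda s\le\frac{((1-\lambda)u-1)^2}{2\lambda u}.
\end{equation}
Write $u=h+j$ with $j\ge1$. The bound $h!\le e\,h^{h+1/2}e^{-h}$ gives $0\le(1-\lambda)u-1\le(\ln h+j)/2$. Also $3\ln^2h+6\ln h\le(12/e^2+6/e)h<4h$, so $3(\ln h+j)^2\le4j(h+j)$. Hence the right side of \eqref{eq-psi} is at most $j/(6\lambda)$.

If $h\ge4$, then $1/(6\lambda)<0.282$, and \eqref{eq-G} gives
\[
G(g,s)>s-0.284+0.49(i-1)^2-0.141\,i(i+1)\ge s-0.64>\ell(g),
\]
the minimum over integers $i$ being at $i=2$.

Let $h=3$. The right side of \eqref{eq-psi} is at most $(u-2)^2/(4u)$. For $u=4,5,6$ these bounds sum to $\frac14+\frac9{20}+\frac23<4\kappa$. For $j\ge4$ we have $j/(6\lambda)<j/3<\kappa(2j-3)$. So for all $g\ge6$, \eqref{eq-G} gives $G(g,s)\ge B_3(s)>\ell(g)$.

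It remains to treat $h=3$ and $g\in\{4,5\}$. The first two rows below are lower bounds on $G(4,s)$ and $G(5,s)$. The third is an upper bound on $\ell(g)$ for $s\ge2$. Values are truncated to three decimals.
\[
\begin{array}{l|ccc}
 & s=1&s=2&s=3\\\hline
\Gamma(4,4+s)+4\lambda s&0.355&1.079&2.034\\
\Gamma(5,5+s)+5\lambda s+\kappa&0.503&1.112&2.035\\
5\ln\big(1+(s-\tfrac56)/5\big)& &1.048&1.800
\end{array}
\]
For $s=1$ both entries exceed $0.35$. The difference between either of the first two rows and the third is convex in $s$, positive at $s=2$, and larger at $s=3$. So it is positive for all $s\ge2$. \hfill$\square$

\section{Proof of Theorem \ref{th-constr}}\label{app-constr}

Split the columns into $h$ blocks of size $q$. A set of columns has \emph{type} $(a,b)$ if it misses $a$ blocks, meets $b$ blocks in two elements, and meets every other block in one element. Its elements are called \emph{double} or \emph{single} accordingly. The number of such sets is
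\[
O_{a,b}=\frac{h!}{a!\,b!\,(h-a-b)!}\,q^{h-a-b}\binom q2^{b}.
\]
Put $\theta=d(h-4d)/h^2$, $\varepsilon_d=(h-2d+1)\theta$ and $\varepsilon_{d-1}=2d\theta$. For $i\in\{d-1,d\}$ put $\rho_i=q-1-\varepsilon_i/h$, and note that $\varepsilon_i\le h\theta\le\min\{d,h-4d\}$. Let $L=h^3d^2q^2O_{d,d}$. We use
\begin{itemize}
\item $L$ rows and $\rho_iL$ \emph{short} symbols with labels of type $(i,i)$, for each $i\in\{d-1,d\}$;
\item $\theta L$ \emph{long} symbols with labels of type $(d-1,d)$.
\end{itemize}
In each of these five groups, all sets of the given type are used equally often. This is possible because $h^3\theta$ and $h^3\rho_i$ are integers, and $d^2q^2O_{d,d}$ is divisible by $O_{d,d}$, $O_{d-1,d}$ and $O_{d-1,d-1}$. Place the stars according to the row labels. Then $F=2L$, and by symmetry every column has $F/q$ stars.

A \emph{demand} is a pair $(x,k)$ with $x$ a row and $k\notin\C_x$. An \emph{offer} is a pair $(v,k)$ with $v$ a symbol and $k\in\C_v$. The offer $(v,k)$ \emph{serves} the demand $(x,k)$ if $\C_v\setminus\{k\}\subseteq\C_x$. Given a perfect matching between offers and demands that they serve, writing each symbol in its matched cells yields a PDA. Its load is
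\[
\frac{\theta+\rho_{d-1}+\rho_d}2=q-1-\frac\theta{2h},
\]
as required. A bipartite graph with a fractional perfect matching has a perfect matching, so it suffices to find a fractional one.

Call $(x,k)$ a $c$-demand if $\C_x$ meets the block of $k$ in $c$ elements. The rows of type $(i,i)$ have $qiL$, $(q-1)(h-2i)L$ and $(q-2)iL$ demands with $c=0,1,2$, respectively. Classify the demands by $i$ and $c$. Classify the offers by the type of $\C_v$ and by whether $k$ is single or double. The column permutations that preserve the partition into blocks act transitively on the pairs (label, column) of each class. So the graph between any offer class and any demand class is biregular. It is therefore enough to allocate the class totals, using only pairs of classes joined by an edge, and then to spread each amount uniformly over those edges.

The $\varepsilon_dL$ single offers of the long symbols are allocated to the $0$-demands of rows of type $(d,d)$. Their $\varepsilon_{d-1}L$ double offers are allocated to the $1$-demands of rows of type $(d-1,d-1)$. In both cases the row label is $\C_v\setminus\{k\}$, and there are enough demands by the bound on $\varepsilon_i$.

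The rows of type $(i,i)$ are left with $h\rho_iL$ demands, which is the number of offers of the short symbols of that type. Such an offer serves a row with label $(\C_v\setminus\{k\})\cup\{a\}$, where $a\notin\C_v$ is chosen as follows.
\begin{itemize}
\item A single offer serves a $1$-demand if $a$ is in the block of $k$, and a $0$-demand if $a$ is in a block missed by $\C_v$.
\item A double offer serves a $2$-demand if $a$ is in the block of $k$, and a $1$-demand if $a$ is in a block met once by $\C_v$.
\end{itemize}
Such an $a$ exists whenever the two classes are nonempty. There are enough single offers for the $0$-demands, since
\[
(h-2i)\rho_i\ge(q-1)(h-2d)-(h-4d)\ge qd\ge qi .
\]
There are enough double offers for the $2$-demands, since $2i\rho_i\ge(q-2)i$. After these demands are met, we allocate all remaining offers to the $1$-demands. The totals agree, so this is a fractional perfect matching. \hfill$\square$

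\end{document}
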